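\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{The Exponential Cost of Product Lag-Windows\\ with Nonnegative Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric lag-window for $k^{\text{th}}$-order spectra can be formed
from an even continuous function $f$ as $\prod_{i<j}f(t_i-t_j)$. We
compare such windows, when their kernels are nonnegative, with the
generalized Gabr-Rao optimal window at equal bias. For large $k$, every
one of them multiplies the variance constant by at least $1.035^k$. If
$f$ is positive definite, the least possible multiple is asymptotic to
$2e^{-1/4}(\pi k)^{-1/2}(e/2)^{(k+3)/2}$. An explicit example shows
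that without positive definiteness of $f$ the base $\sqrt{e/2}$ can be
strictly lowered.
\end{abstract}

\section{Introduction}

Lag-windows for the bispectrum have long been built from a univariate
window $f$ by the rule $f(x)f(y)f(x-y)$; cf.\
\cite{Nikias87,Sasaki75,rao84}. The rule extends to spectra of any order
$k$ by taking one factor for each pair of time points. Subba Rao and
Gabr \cite{rao84} found the bispectral window of least variance among
those with a nonnegative kernel and a given bias, and compared it with
several standard products. Berg extended their optimal window to all $k$
\cite[Theorem 3]{Berg} and proved that for $k=3$ it is not a product
\cite[Corollary 1]{Berg}. On these grounds he judged the product rule too
restrictive.

That the optimum is not a product does not say how close products can
come to it. We show that they stay a positive distance away for every
$k\ge3$, and that the loss in variance grows at least like $1.035^k$. The
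factor $f$ may be chosen afresh for each $k$, and its own Fourier
transform may change sign. As in Berg's optimality theorem, the
multivariate kernel is required to be nonnegative, so the flat-top
windows of \cite{BergPolitis} are outside the comparison. We know of no
earlier bound, beyond optimality itself, for the whole class of products.

The usual way to make the kernel nonnegative is to take $f$ positive
definite. For these factors we find the least loss up to a factor
$1+o(1)$. It is $e^{-1/4}$ times the loss of the Gaussian window, and so
has exponential base $\sqrt{e/2}=1.1658\ldots$. One might expect the
Gaussian base to be the best for all products. We construct factors
showing that it is not. The improvement we prove is numerically tiny, and
the exact base for arbitrary factors is not determined here.

Section 2 defines the loss of a window. Section 3 looks at $k=3$ and
proves the positive gap. The exponential lower bound is in Section 4,
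positive definite factors are treated in Section 5, and the construction
is in Section 6.

\section{Kernels and Their Loss}

Let $k\ge3$, $d=k-1$, and $H=\{\omega\in\bR^k:\sum_j\omega_j=0\}$, with
its Euclidean norm and volume. We write a lag-window as a function of $k$
time points that is unchanged by a common shift. The symmetries of the
auto-cumulant function are then the permutations of the coordinates, and
the notation of \cite{Berg} is recovered by setting $t_1=0$.

Throughout, a \emph{kernel} is a square integrable probability density
$\Lambda$ on $H$ that has finite second moments and is invariant under
$S_k$. If $\omega$ has density $\Lambda$, the lag-window and the scale of
$\Lambda$ are given by
\[
\lambda(t)=\E e^{it\cdot\omega}\quad(t\in\bR^k),\qquad
\sigma^2=\E|\omega|^2/d .
\]
By symmetry $\omega$ has mean zero and covariance $\sigma^2$ times the
identity of $H$. The \emph{variance constant}
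\[
R(\lambda)=\sigma^d\int_H|\lambda|^2=(2\pi\sigma)^d\int_H\Lambda^2
\]
does not depend on the scale. Its statistical meaning is standard (see
\cite{BR67,rao84}). With bandwidth $M$ and $N$ observations, the leading
bias is proportional to $(\sigma/M)^2$, and the leading variance at a
generic frequency is proportional to $(M/\sigma)^dR(\lambda)/N$. A ratio
of variance constants is thus a ratio of the sample sizes needed for the
same leading-order error.

Theorem 3 of \cite{Berg} says that $R$ is minimized over all kernels by
$\Lambda_{\opt}$, which for $\sigma=1$ is a constant multiple of
$(d+4-|\omega|^2)^+$. This density is also known as the maximizer of the
R\'enyi entropy of order two for a given covariance \cite{JV}. We call
\[
L(\lambda)=R(\lambda)/R(\lambda_{\opt})\ge1
\]
the \emph{loss} of $\lambda$. Polar coordinates give
$R(\lambda_{\opt})=2^{d+2}\pi^{d/2}\Gamma(d/2+2)(d+4)^{-d/2-1}$. The
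Gaussian window, equal to $e^{-|t|^2/2}$ on $H$, has $R=\pi^{d/2}$, so
its loss is
\begin{equation}\label{eqn:G}
G_k=\frac{\big((k+3)/4\big)^{(k+1)/2}}{\Gamma\big((k+3)/2\big)}
\sim\frac{2}{\sqrt{\pi k}}\left(\frac e2\right)^{(k+3)/2}.
\end{equation}
It is convenient to compare other windows with this one. Let
$\xi_1,\ldots,\xi_k$ be independent $N(0,1/2)$ variables and let $\tau$
be the projection of $\xi$ on $H$. Then $\tau$ has density
$\pi^{-d/2}e^{-|t|^2}$, so
\begin{equation}\label{eqn:compare}
\frac{L(\lambda)}{G_k}=\sigma^d\,\E\left[|\lambda(\tau)|^2e^{|\tau|^2}\right],
\qquad |\tau|^2=\frac1k\sum_{i<j}(\xi_i-\xi_j)^2 .
\end{equation}

A real, even, continuous function $f$ with $f(0)=1$ is \emph{admissible}
for order $k$ if
\[
\lambda_f(t)=\prod_{1\le i<j\le k}f(t_i-t_j)
\]
is the lag-window of a kernel. Define
\[
L_k=\inf\{L(\lambda_f):f\text{ admissible}\},\qquad
L_k^+=\inf\{L(\lambda_f):f\text{ admissible, positive definite}\}.
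\]
For admissible $f$ we have
\begin{equation}\label{eqn:marginal}
\E e^{i(x\omega_1+y\omega_2)}=f(x)^{d-1}f(y)^{d-1}f(x-y).
\end{equation}
In particular $f^d$ is the characteristic function of $\omega_1$, which
has a density and variance $\sigma^2d/k$. Hence $|f(x)|<1$ for $x\ne0$,
and
\begin{equation}\label{eqn:origin}
f(x)=1-\frac{\sigma^2x^2}{2k}+o(x^2)\qquad(x\to0).
\end{equation}

\section{The Case $k=3$}

For the bispectrum, products do well. The Gaussian window has loss
$G_3=9/8$. The Daniell factor $f(x)=\sin(x/2)/(x/2)$ is better. In the
coordinates $(\omega_1,\omega_2)$ its kernel is a pyramid of height one
over a hexagon of area three. The square of this kernel has integral
$1/2$, and its covariance matrix has determinant $3/144$. The optimal
kernel in the plane with identity covariance has squared norm $2/(9\pi)$.
Therefore
\[
L_3\le L_3^+\le\frac12\cdot\frac{\sqrt3}{12}\cdot\frac{9\pi}2
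=\frac{3\sqrt3\,\pi}{16}<1.021 .
\]
Can this small loss be removed in the limit by better and better factors?
Berg's observation that the optimal window vanishes on an ellipse shows
that it cannot, and the argument works for every $k$.

\begin{theorem}\label{thm:gap}
$L_k>1$ for every $k\ge3$.
\end{theorem}

\begin{proof}
Take $\sigma=1$ and write $\Lambda_{\opt}=q^+$, where $q$ is a quadratic
polynomial. As in \cite{Berg}, any kernel $\Lambda$ of the same scale
satisfies
$\int\Lambda_{\opt}(\Lambda-\Lambda_{\opt})\ge\int q(\Lambda-\Lambda_{\opt})=0$,
so
\[
\int(\Lambda-\Lambda_{\opt})^2\le\int\Lambda^2-\int\Lambda_{\opt}^2 .
\]
If $L_k=1$, the kernels $\Lambda_n$ of some product windows therefore
converge to $\Lambda_{\opt}$ in $L_2$. Since $\Lambda_{\opt}$ has compact
support,
$\int|\Lambda_n-\Lambda_{\opt}|=2\int(\Lambda_{\opt}-\Lambda_n)^+\to0$,
and the windows converge uniformly.

Put $\ell(x,y)=\lambda(x,y,0,\ldots,0)$ and $g(x)=\ell(x,0)$. By
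\eqref{eqn:marginal}, product windows satisfy
\[
\ell(x,y)^d=g(x)^{d-1}g(y)^{d-1}g(x-y),
\]
so $\lambda_{\opt}$ would satisfy this too. Its function $g$ is analytic
with $g(0)=1$, so the zeros of its function $\ell$ would lie on countably
many lines. But on $H$, $\lambda_{\opt}(t)$ is a multiple of
$|t|^{-d/2-1}J_{d/2+1}(\sqrt{d+4}\,|t|)$. The Bessel function has a
positive zero, so $\ell$ vanishes on an ellipse. Countably many lines
cannot cover an ellipse.
\end{proof}

\section{The General Case}

A positive definite $f$ cannot fall too quickly, because of the classical
inequality $f(2x)\ge2f(x)^2-1$. An admissible $f$ need not be positive
definite, but by \eqref{eqn:marginal} the law of one frequency determines
the correlations between two. This gives a substitute, which for $k=3$ is
exactly the classical inequality.

\begin{lemma}\label{lem:double}
If $f$ is admissible, then for all $x$,
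\begin{equation}\label{eqn:double}
1-f(2x)^d\ \ge\ d\,f(x)^{2(d-1)}\big(1-f(2x)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eqn:marginal},
\[
2\E\sin^2(x\omega_1)=1-f(2x)^d,\qquad
2\E\sin(x\omega_1)\sin(x\omega_2)=f(x)^{2(d-1)}\big(f(2x)-1\big).
\]
Now expand $\E\big(\sum_j\sin(x\omega_j)\big)^2\ge0$, which has $k$
diagonal terms and $kd$ others.
\end{proof}

Iterating this inequality bounds $f^k$ from below on a fixed interval.
Let
\[
P(x)=\frac{x^2}2+\frac{x^4}{36}+\frac{x^6}{324}+\frac{x^8}{700}.
\]

\begin{lemma}\label{lem:envelope}
Let $k\ge21$ and let $f$ be admissible with $\sigma=1$. For $|x|\le2.8$
we have $f(x)>0$ and
\[
V(x):=-k\log f(x)\le P(x)+O(1/k),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Suppose $x>0$ and $f(x),f(2x)>0$, and put $w=-\log f(2x)$. Then
\eqref{eqn:double} gives
\[
f(x)^{2(d-1)}\le e^{-(d-1)w/2}\,\frac{\sinh(dw/2)}{d\sinh(w/2)}
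\le\exp\left(-\frac{(d-1)w}2+\frac{(d^2-1)w^2}{24}\right).
\]
The second step holds because $\log(\sinh u/u)-u^2/6$ decreases for
$u>0$. Taking logarithms and multiplying by $2k/(d-1)$ removes $k$
altogether:
\begin{equation}\label{eqn:free}
V(2x)-V(2x)^2/12\le4V(x).
\end{equation}

Let $[0,b]$ be the largest interval starting at $0$ and contained in
$[0,2]$ on which $f>0$ and $V\le9/2$. The function $\Psi(u)=u-u^2/9$
increases on $[0,9/2]$. If $0<2x\le b$ and $u=V(2x)$, then
\eqref{eqn:free} gives
\[
4\Psi(V(x))\ge4\Psi\left(\frac u4-\frac{u^2}{48}\right)
\ge u-\frac{u^2}{12}-\frac{u^2}{36}=\Psi(V(2x)).
\]
Hence for $x\in[0,b]$, by \eqref{eqn:origin},
\[
\Psi(V(x))\le\lim_{n\to\infty}4^n\Psi(V(2^{-n}x))=x^2/2 .
\]
Since $\Psi(9/2)>2$, continuity forces $b=2$. Solving the quadratic
inequality, we get on $[0,2]$
\[
V(x)\le v(x):=\frac92\left(1-\sqrt{1-2x^2/9}\right)
=\frac{x^2}2+\frac{x^4}{36}+\frac{x^6}{324}+\cdots .
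\]
The series has positive coefficients and $v(2)=3<P(2)$, so $v\le P$ on
$[0,2]$.

Now let $2\le x\le2.8$ and put $Q(x)=e^{2v(x/2)}$, which is less than
$9.4$. Applying \eqref{eqn:double} at $x/2$ gives
$d(1-f(x))\le Q(x)(1-f(x)^d)<19$. Thus $f(x)>0$, so
$d(1-f(x))\le Q(x)$ and $V(x)\le Q(x)+O(1/k)$.

It remains to see that $Q\le P$ on $[2,2.8]$. Both functions are even
power series with nonnegative coefficients, so $Q(x)/x^3$ and $P(x)/x^3$
are convex. The latter has positive derivative at $2$, so it increases on
$[2,2.8]$. At $x=2,\,2.5,\,2.8$ the values of $Q(x)/x^3$ are below
$0.362,\,0.361,\,0.428$. At $x=2,\,2.5$ the values of $P(x)/x^3$ are
above $0.375,\,0.457$. This settles both $[2,2.5]$ and $[2.5,2.8]$.
\end{proof}

\begin{theorem}\label{thm:lower}
$L_k\ge1.035^k$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Let $f$ be admissible with $\sigma=1$, and let $a=1.4$. The window
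$\lambda_f$ is constant in the direction orthogonal to $H$, and the cube
$[-a,a]^k$ has width $2a\sqrt k$ in that direction. So
\[
2a\sqrt k\,R(\lambda_f)\ge\int_{[-a,a]^k}\lambda_f^2 .
\]
Let $t_1,\ldots,t_k$ be independent with the triangular density
$p(x)=(a-|x|)^+/a^2$, whose entropy is $\frac12+\log a$. Jensen's
inequality and Lemma \ref{lem:envelope} give
\[
\log\int_{[-a,a]^k}\lambda_f^2
\ge\E\log\frac{\lambda_f(t)^2}{\prod_jp(t_j)}
\ge k\left(\tfrac12+\log a\right)-d\,\E P(t_1-t_2)-O(1).
\]
The moments of $t_1-t_2$ of orders $2,4,6,8$ are $a^2/3$, $3a^4/10$,
$17a^6/42$ and $31a^8/45$. Hence $\E P(t_1-t_2)<0.3827$, while
$\frac12+\log a>0.8364$. By \eqref{eqn:G},
$k^{-1}\log R(\lambda_{\opt})\to\frac12\log(2\pi/e)<0.4190$. All the
estimates are uniform in $f$, so
\[
\liminf_{k\to\infty}k^{-1}\log L_k\ge0.8364-0.3827-0.4190=0.0347>\log1.035 .
\qedhere
\]
\end{proof}

\section{Positive Definite Factors}

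If $f$ is positive definite, the random frequency is a sum of $\binom k2$
independent steps, one in each direction $e_i-e_j$. We show that it is
asymptotically best to take two-valued steps with a little smoothing.
This leads to an integral of a product of cosines, of the kind McKay
\cite{McKay} evaluated in counting regular tournaments and Eulerian
digraphs. The constant $e^{-1/4}$ comes from the quartic term, as in his
work.

\begin{theorem}\label{thm:pd}
As $k\to\infty$,
\[
L_k^+\sim e^{-1/4}G_k\sim
\frac{2e^{-1/4}}{\sqrt{\pi k}}\left(\frac e2\right)^{(k+3)/2}.
\]
\end{theorem}

\begin{proof}
With $\xi$ and $\tau$ as in \eqref{eqn:compare}, put
$s_{ij}=(\xi_i-\xi_j)/\sqrt k=(\tau_i-\tau_j)/\sqrt k$. For $0\le\beta<1$
let
\[
F_\beta(s)=\cos\big(\sqrt{1-\beta}\,s\big)e^{-\beta s^2/2},\qquad
\Pi_\beta=\prod_{i<j}F_\beta(s_{ij})^2e^{s_{ij}^2}.
\]
In probability, $\max|s_{ij}|\to0$, and $\sum_{i<j}s_{ij}^4\to3/2$ by the
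law of large numbers. Since
$\log(F_\beta(s)^2e^{s^2})=-(1-\beta)^2s^4/6+O(s^6)$, it follows that
$\Pi_\beta\to e^{-(1-\beta)^2/4}$ in probability.

Let $J=\{j:|\tau_j|>\sqrt k/2\}$, a set that is empty with probability
tending to one. If $i,j\notin J$, then $|s_{ij}|\le1$ and the
corresponding factor of $\Pi_\beta$ is at most one. By bounded
convergence,
\begin{equation}\label{eqn:main}
\E[\Pi_\beta;\,J=\emptyset]\to e^{-(1-\beta)^2/4}.
\end{equation}

For the lower bound, let $f$ be admissible and positive definite with
$\sigma=1$. Fix $0<x\le\sqrt k$ and write $f(2^{-n}x)=\cos\theta_n$ with
$\theta_n\in[0,\pi]$. By \eqref{eqn:origin}, $2^n\theta_n\to x/\sqrt k$.
For large $n$, applying $f(2y)\ge2f(y)^2-1$ a total of $n$ times gives
$f(x)\ge\cos(2^n\theta_n)$. Hence $f(x)\ge\cos(x/\sqrt k)>0$. Now
\eqref{eqn:compare} gives $L(\lambda_f)/G_k\ge\E[\Pi_0;\,J=\emptyset]$,
and so $\liminf L_k^+/G_k\ge e^{-1/4}$.

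For the upper bound, fix $\beta\in(0,1)$ and take
$f(x)=F_\beta(x/\sqrt k)$. This factor is positive definite and
admissible, with $\sigma=1$ and $L(\lambda_f)/G_k=\E\Pi_\beta$. We must
show that $J\ne\emptyset$ contributes $o(1)$. Each factor of $\Pi_\beta$
is at most $e^{(1-\beta)s_{ij}^2}$. Thus, for a fixed
$C>\beta^{-1}\log(2/\beta)$,
\[
\E[\Pi_\beta;\,|\tau|^2>Ck]\le e^{-\beta Ck/2}\E e^{(1-\beta/2)|\tau|^2}
=e^{-\beta Ck/2}(2/\beta)^{d/2}\to0 .
\]
If $|\tau|^2\le Ck$ and $J\ne\emptyset$, then $|J|\le4C$ and
$\sum_{j\in J}\tau_j^2>k/4$. Using $\sum_is_{ij}^2=\tau_j^2+|\tau|^2/k$,
we get
\[
\log\Pi_\beta\le(1-\beta)\sum_{j\in J}(\tau_j^2+C)
\le4C^2-\frac{\beta k}8+\Big(1-\frac\beta2\Big)\sum_{j\in J}\tau_j^2 .
\]
For a fixed set $J$, the covariance of $(\tau_j)_{j\in J}$ is at most
half the identity, so the exponential of the last term has mean at most
$(2/\beta)^{|J|/2}$. There are only polynomially many sets with
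$|J|\le4C$, so their total contribution tends to zero. By
\eqref{eqn:main}, $\limsup L_k^+/G_k\le e^{-(1-\beta)^2/4}$. Finally let
$\beta\to0$.
\end{proof}

\section{An Example with a Smaller Base}

To improve on the Gaussian base we must give up positive definiteness of
$f$ and still keep the kernel nonnegative. Put $\eta=10^{-12}$,
$\varepsilon=10^{-17}$, and
\begin{equation}\label{eqn:psi}
\psi(x)=-\frac{x^2}2+2\eta\left(1-\cos\frac x4\right)
-2\varepsilon\sum_{r=0}^\infty10^{-r}\big(1-\cos(3^rx)\big),
\qquad f_k=e^{\psi/k}.
\end{equation}
This is a L\'evy-Khintchine formula in which jumps of size $1/4$ have a
negative rate. These jumps lower the loss. The jumps of size $3^r$ are
too rare to undo the gain, but they will keep the kernel positive.

Probability laws with signed jump rates are called quasi-infinitely
divisible \cite{LPS,BKL}. The difficulty here is that one choice of
$\eta$ and $\varepsilon$ has to give a probability law in every
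dimension. We add one coordinate at a time and bound ratios of densities,
in the manner of the inductive proofs of the Lov\'asz local lemma and of
the nonvanishing of partition functions (see \cite{ScottSokal}).

Fix $k$. For $S\subset\{1,\ldots,k\}$ and $i,j\in S$, define shifts of
bounded functions on $\bR^S$ by
\[
T_{ij}^u\phi(\omega)=\phi(\omega-ue_i+ue_j).
\]
They commute, preserve pointwise inequalities, and satisfy
$T^u_{ij}T^u_{jl}=T^u_{il}$. The shift $T^u_{ii}$ is the identity. With
$p_r=\varepsilon10^{-r}/k$, let
\[
A_{ij}=\sum_{r\ge0}p_r\big(T_{ij}^{3^r}+T_{ji}^{3^r}\big),\qquad
B_{ij}=\frac\eta k\big(T_{ij}^{1/4}+T_{ji}^{1/4}\big),
\]
and
\[
Z_S=\exp\Big(\sum_{i<j\text{ in }S}(A_{ij}-B_{ij})\Big)\,e^{-|\omega|^2/2},
\qquad Z_\emptyset=1 .
\]
All the operator series converge in norm, both on bounded functions and
on $L_1$. Let $Z_S^i$ be defined like $Z_S$, but omitting the operators
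$B$ that involve $i$. All these functions are even. If
$U=S\setminus\{i\}$, then
\begin{equation}\label{eqn:add}
Z_S^i=\mathcal E_iZ_U,\qquad\text{where}\quad
\mathcal E_i\phi=\exp\Big(\sum_{j\in U}A_{ij}\Big)\big(e^{-\omega_i^2/2}\phi\big).
\end{equation}
The linear map $\mathcal E_i$ takes functions on $\bR^U$ to functions on
$\bR^S$. It preserves inequalities and strict positivity, and it commutes
with shifts within $U$.

\begin{lemma}\label{lem:poisson}
Let $X$ be a finite nonnegative combination of shifts, and let
$\phi=e^X\phi_0$ with $\phi_0$ positive and bounded. Then, pointwise,
\[
(X\phi)^2\le\phi\cdot(X^2+X)\phi,\qquad
\frac{X^3\phi}\phi\ge\left[\Big(\frac{X\phi}\phi-2\Big)^+\right]^3 .
\]
\end{lemma}

\begin{proof}
Fix $\omega$, and let $D$ take the value $q=0,1,\ldots$ with probability
$X^q\phi_0(\omega)/(q!\,\phi(\omega))$. Then
$\E[D(D-1)\cdots(D-s+1)]=X^s\phi(\omega)/\phi(\omega)$. Both claims follow
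from Jensen's inequality, the second because
$D(D-1)(D-2)\ge[(D-2)^+]^3$.
\end{proof}

The next lemma is the heart of the construction. Part (b) says that jumps
of a given size at a given coordinate are not too numerous. If they were,
merging them in threes would show that jumps of the next size are even
more numerous, and this cannot continue forever.

\begin{lemma}\label{lem:positive}
Let $K=10^8$. For every $S\subset\{1,\ldots,k\}$ and $i\in S$,
\begin{itemize}
\item[(a)] $Z_S^i>0$ and $\frac12Z_S^i\le Z_S\le2Z_S^i$;
\item[(b)] $\displaystyle p_r\sum_{j\in S}T_{ij}^{3^r}Z_S^i\le\frac K{|S|\,p_r}\,Z_S^i$
for every $r\ge0$, and likewise with $T_{ji}$ in place of $T_{ij}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use only that $\varepsilon\le1/8$ and $\eta\le\sqrt\varepsilon/3000$.
By evenness, the two forms of (b) are equivalent. Both claims are clear
for $|S|=1$, and we proceed by induction on $|S|$. Let
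\[
U=S\setminus\{i\},\qquad n=|U|\ge1,\qquad\alpha_r=np_r\le\varepsilon .
\]
Write $Z=Z_U$, $Z^l=Z_U^l$ and $W=Z_S^i=\mathcal E_iZ$. By induction
$Z>0$, so $W>0$, and $\frac12Z\le Z^l\le2Z$ for $l\in U$. A bar will
denote an average over $l\in U$.

\medskip\noindent\emph{Step 1: coordinates with no outgoing jump.}
Fix $r$, and put $m=3^r$ and $b=K/\alpha_r\ge1$. For $l\in U$ let
\[
O_l=p_r\sum_{j\in U}T_{lj}^m,\qquad I_l=p_r\sum_{j\in U}T_{jl}^m,\qquad
M=\frac{p_r}n\sum_{j,j'\in U}T_{jj'}^m .
\]
Then $\overline{O_l}=\overline{I_l}=M$ and $I_lO_l=\alpha_rM$. Put
$Y_l=e^{-O_l}Z^l$. We claim that
\begin{equation}\label{eqn:vacant}
\overline{Y_l}\ge\frac Z{258\,b}.
\end{equation}
Apart from their scalar terms $j=l$, the operators $O_l$ and $I_l$ are
disjoint parts of $\sum_{j\in U\setminus\{l\}}A_{lj}$. So
\eqref{eqn:add} and $Z_{U\setminus\{l\}}>0$ show that $e^{-I_l}Y_l>0$,
and hence $Y_l>0$. Comparing the terms of the series $Z^l=e^{O_l}Y_l$
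gives
\begin{equation}\label{eqn:split}
Y_l\le Z^l\le Y_l+O_lZ^l .
\end{equation}
Applying $I_l$ to the second inequality gives
$\frac12I_lZ\le I_lY_l+2\alpha_rMZ$. We average and use $\alpha_r\le1/8$
to get $MZ\le4\,\overline{I_lY_l}$. On the other hand, by Lemma
\ref{lem:poisson}, \eqref{eqn:split}, and (b) for $U$,
\[
(I_lY_l)^2\le Y_l\cdot(I_l^2+I_l)Z^l\le(b+1)\,Y_l\cdot I_lZ^l
\le4b\,Y_l\cdot I_lZ .
\]
The Cauchy-Schwarz inequality now gives
$(\overline{I_lY_l})^2\le4b\,\overline{Y_l}\cdot MZ$. Together these
bounds yield $MZ\le64b\,\overline{Y_l}$. Averaging \eqref{eqn:split}
gives $\frac12Z\le\overline{Y_l}+2MZ\le129b\,\overline{Y_l}$, which is
\eqref{eqn:vacant}.

\medskip\noindent\emph{Step 2: proof of} (b).
Let $X_r=p_r\sum_{j\in U}T_{ij}^{3^r}$, and note that $T_{il}^mO_l=X_r$
for every $l\in U$. Since $Z\ge\frac12Z^l\ge\frac1{12}O_l^3Y_l$,
\[
T_{il}^{3m}W\ge\tfrac1{12}\,(T_{il}^mO_l)^3\,\mathcal E_iY_l
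=\tfrac1{12}\,X_r^3\,\mathcal E_iY_l .
\]
Sum over $l$, multiply by $p_{r+1}=p_r/10$, and use \eqref{eqn:vacant}:
\[
X_{r+1}W\ge\frac{\alpha_r}{120}\,X_r^3\,\mathcal E_i\overline{Y_l}
\ge\frac{\alpha_r^2}{30960\,K}\,X_r^3W .
\]
This holds for every $r$. Fix $\omega$ and put
$u_r=\alpha_r\,X_rW(\omega)/W(\omega)$. By \eqref{eqn:add},
$e^{-X_r}W>0$, so Lemma \ref{lem:poisson} gives
\[
u_{r+1}\ge\frac{[(u_r-2\alpha_r)^+]^3}{309600\,K}.
\]
If $u_r>K/4$, then $u_r-2\alpha_r\ge u_r/2$, and so
$u_{r+1}\ge Ku_r/(128\cdot309600)\ge u_r$. The sequence would then stay
above $K/4$. This is impossible, because
$u_s\le\alpha_s^2\|W\|_\infty/W(\omega)\to0$ as $s\to\infty$. Therefore
\begin{equation}\label{eqn:rate}
X_rW\le\frac K{4\alpha_r}\,W\le\frac K{2|S|\,p_r}\,W .
\end{equation}
The remaining term $j=i$ in (b) is $p_rW$, and $p_r\le K/(2|S|p_r)$. This
proves (b).

\medskip\noindent\emph{Step 3: proof of} (a).
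For $l\in U$ put $W_l=\mathcal E_iZ^l$, so that $\frac12W\le W_l\le2W$.
By two uses of \eqref{eqn:add}, $W_l$ is a nonnegative combination of
translates of the positive function
$e^{-(\omega_i^2+\omega_l^2)/2}Z_{U\setminus\{l\}}$. For fixed $\omega$,
the function $s\mapsto e^{s^2}T_{il}^sW_l(\omega)$ is therefore a
nonnegative combination of exponentials $e^{cs}$, and so is log-convex.
Interpolating between $s=0$ and $s=1$,
\[
T_{il}^{1/4}W\le2e^{3/16}\,(T_{il}^1W_l)^{1/4}\,W_l^{3/4}
\le5\,(T_{il}^1W)^{1/4}\,W^{3/4}.
\]
By \eqref{eqn:rate}, $\overline{T_{il}^1W}\le K\alpha_0^{-2}W$. Concavity
of the fourth root gives
$\overline{T_{il}^{1/4}W}\le500\,\alpha_0^{-1/2}W$, and by evenness the
same holds for $T_{li}^{1/4}$. Thus $B=\sum_{l\in U}B_{il}$ satisfies
\[
BW\le1000\,\frac{\eta n}k\left(\frac{\varepsilon n}k\right)^{-1/2}W
\le\frac{1000\,\eta}{\sqrt\varepsilon}\,W\le\frac W3 .
\]
Since $B$ preserves inequalities, $0\le B^qW\le3^{-q}W$ for all $q$.
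Finally $Z_S=e^{-B}W$, so $|Z_S-W|\le(e^{1/3}-1)W\le W/2$. This proves
(a).
\end{proof}

\begin{theorem}\label{thm:example}
For every $k\ge3$, the factor $f_k$ in \eqref{eqn:psi} is admissible, and
\[
L(\lambda_{f_k})\le e^{-ck}G_k\qquad\text{with }c=10^{-16}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:positive}, a multiple of $Z_{\{1,\ldots,k\}}$ is an
$S_k$-invariant probability density on $\bR^k$. The shift $T_{ij}^u$
multiplies Fourier transforms by $\exp(\sqrt{-1}\,u(t_i-t_j))$. Hence the
projection of this law on $H$ has characteristic function
$\lambda_{f_k}$. This function is twice continuously differentiable, and
on $H$ it is bounded by a multiple of $e^{-|t|^2/2}$. So the projected
law has finite second moments and a square integrable density, and $f_k$
is admissible. By \eqref{eqn:origin},
\[
\sigma^2=-\psi''(0)=1-\eta/8+20\varepsilon .
\]
Dropping the last term of $\psi$, which is nonpositive, we get from
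\eqref{eqn:compare}
\[
\frac{L(\lambda_{f_k})}{G_k}\le\sigma^d\,\E e^\Phi,\qquad
\Phi=\frac{4\eta}k\sum_{i<j}\left(1-\cos\frac{\xi_i-\xi_j}4\right).
\]
Here $\E\Phi=2\eta d(1-e^{-1/32})$. If a function $\Phi$ of independent
variables changes by at most $c_j$ when the $j^{\text{th}}$ variable is
changed, then $\log\E e^\Phi\le\E\Phi+\frac18\sum c_j^2$. This is the
exponential form of the bounded differences inequality \cite{McDiarmid}.
We may take $c_j=8\eta$, and $k\le3d/2$. Therefore
\[
\frac1d\log\frac{L(\lambda_{f_k})}{G_k}
\le-2\eta\left(e^{-1/32}-1+\frac1{32}\right)+10\varepsilon+12\eta^2 .
\]
The bracket exceeds $4.5\times10^{-4}$, so the right side is less than
$-7\times10^{-16}$. Since $d\ge2k/3$, the theorem follows.
\end{proof}

No attempt was made to optimize $c$. What matters is that it does not
depend on $k$, so that Theorems \ref{thm:lower}, \ref{thm:pd} and
\ref{thm:example} combine as follows.

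\begin{corollary}
\[
1.035\le\liminf_{k\to\infty}L_k^{1/k}\le\limsup_{k\to\infty}L_k^{1/k}
<\sqrt{e/2}=\lim_{k\to\infty}(L_k^+)^{1/k}.
\]
\end{corollary}

\section{Conclusions}

Among windows with nonnegative kernels, the product rule loses something
at every order $k\ge3$. The least loss is at most $2.1\%$ for the
bispectrum, but it grows exponentially with the order. For positive
definite factors it is now known asymptotically. Other factors do
exponentially better, so nonnegativity of the multivariate kernel is a
weaker constraint than nonnegativity of the univariate one, even at the
exponential scale. Whether $L_k^{1/k}$ converges, and to what, remains
open.

\end{document}
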